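\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\CF}{\operatorname{CF}}
\newcommand{\NCF}{\operatorname{NCF}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}[theorem]{Open Problem}

\title{Contextual Fraction beyond Permutation Supports:\\
A Min--Max Identity, a Shortest-Path Algorithm, and a\\
Dichotomy for Finite Support Languages}
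\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katende proved that the noncontextual fraction of a compatible model on a
permutation gain graph is the mass of the holonomy fixed set. We extend this
identity to non-bijective supports and determine the finite support languages
for which the extension holds. Let $\kappa(e)$ be the least total probability
of a set of local events that meets every global assignment. Fix a finite set
$\Gamma$ of relations, of any arities, on a finite outcome set. Consider the
compatible models whose local supports belong to $\Gamma$, with the
probabilities given as input. A polynomial-time test on pairs and triples
classifies $\Gamma$ as \emph{tame} or \emph{wild}. If $\Gamma$ is tame, every
such model satisfies
\[
\NCF(e)=\kappa(e),\qquad \CF(e)=1-\kappa(e),
\]
and a model with $m$ contexts is evaluated in $O(m\log m)$ arithmetic and
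table operations. Permutation languages are tame, and for them $\kappa$ is the
fixed-set mass. If $\Gamma$ is wild, then $\kappa-\NCF$ can be arbitrarily
close to one, and for each fixed $0<\eps<1/20$ it is NP-hard to distinguish
$\CF\leq\eps$ from $\CF\geq1/20$. Hence, unless $\mathrm P=\mathrm{NP}$, the
contextual fraction is computable in polynomial time over $\Gamma$ if and only
if the identity holds for all models over $\Gamma$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An empirical model prescribes distributions on overlapping sets of observables
\cite{AB}. Its noncontextual fraction $\NCF(e)$ is the largest weight that can
be placed on global assignments without exceeding any prescribed local
probability, and its contextual fraction is $\CF(e)=1-\NCF(e)$ \cite{ABM}. The
defining linear program is exponentially large. It is therefore natural to ask
which local structures allow its optimum to be described combinatorially.

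Katende \cite[Theorem~3.3]{K1} found one such structure. Suppose that the
contexts are the edges of a connected graph and that each edge transports
outcomes by a permutation. If $H$ is the holonomy group and the root
distribution $p$ is $H$-invariant, then
\begin{equation}
\label{eq:gain}
\NCF(e)=p(\Fix(H)).
\end{equation}
The proof depends on bijectivity. Two different supported assignments never
use the same local event, so their weights can be chosen independently. Once a
support is allowed to merge outcomes, exponentially many assignments may
compete for the same events.

We show that \eqref{eq:gain} is a case of a min--max identity that survives
this competition. A \emph{blocker} is a set of local events that no global
assignment avoids. For the tame supports defined in
Section~\ref{sec:transport},
\begin{equation}
\label{eq:intro}
\NCF(e)=\min_{B\text{ a blocker}}\ \sum_{(C,s)\in B}e_C(s).
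\end{equation}
We also show that the class of tame languages cannot be enlarged. Over every
other finite support language, \eqref{eq:intro} fails for some models and
evaluation is NP-hard.

\subsection{Computational setting and earlier work}

For common-marginal realizable binary languages, the threshold question
$\CF<1$ is classified in \cite{K1} through the Bulatov--Zhuk theorem
\cite{Bulatov,Zhuk}. Exact and approximate evaluation are explicitly left
unclassified there. The sequel \cite{K2} treats particular templates. It proves
that $\CF=0$ is NP-complete for uniform not-all-equal tables, obtains additive
hardness approaching $1/2$ for gated colouring templates, and gives compact
formulations at bounded treewidth. Hardness of the unrestricted marginal
problem goes back to Pitowsky \cite{Pitowsky}. Our classification covers all
finite support languages, with a smaller hardness gap than that of the gated
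templates.

The inequality $\leq$ in \eqref{eq:intro} holds for every model. It is the
bound on the contextual fraction given by a logical Bell inequality of
Abramsky and Hardy \cite{AH,ABM}. The question here is when that bound is
attained.

The closest classifications concern minimum-cost homomorphisms
\cite{Takhanov,HR} and conservative valued constraints \cite{KZ}. Separation
for the dual of our linear program is a problem of that kind, with costs on
tuples. Combined with the ellipsoid method \cite{GLS}, those theorems offer a
route to a polynomial-versus-NP-hard alternative for packing under arbitrary
capacities. They do not by themselves give \eqref{eq:intro}, a near-linear
algorithm, or a constant hardness gap for compatible tables with prescribed
supports. Our proofs do not invoke them.

\subsection{Contributions and attribution}

There are three results.
\begin{enumerate}
\item Identity \eqref{eq:intro} holds for every tame model, with no bound on
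the size of contexts or outcome sets (Theorem~\ref{thm:main}). It contains
\eqref{eq:gain} as a special case (Corollary~\ref{cor:gain}).

\item Over a fixed tame language, a model with $m$ contexts is evaluated in
$O(m\log m)$ operations by one shortest-path computation
(Proposition~\ref{prop:algorithm}). Conversely, computing a distance in a
nonnegatively weighted digraph reduces in linear time to evaluation over one
fixed tame language (Appendix~\ref{app:paths}).

\item Every wild language simulates all two-outcome models on graphs, up to an
arbitrarily small error in $\NCF$ (Theorem~\ref{thm:simulation}). This gives
the dichotomy stated in the abstract (Theorem~\ref{thm:dichotomy}).
\end{enumerate}

Several tools are borrowed. Orienting classes of ordered pairs goes back to
Gallai \cite{Gallai}. Our reversible pairs are analogues of the symmetrically
invertible pairs of Hell and Rafiey \cite{HR}, and
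Lemma~\ref{lem:pinch}(b) plays the role of their Lemma~2.4. Building a packing
from distance levels is the classical proof that a shortest path and a maximum
packing of cuts have equal value \cite{Fulkerson}. The new steps are the
tameness criterion, the proof that under it no supported assignment meets an
obstruction to ordering, and the simulation in the wild case.

\section{Packings, Blockers, and Support Languages}
\label{sec:prelim}

Let $O$ be a finite outcome set, let $X$ be a nonempty finite set of
observables, and let $\mathcal M$ be a family of $m$ nonempty contexts covering
$X$. A \emph{model} $e$ assigns a distribution $e_C$ on $O^C$ to each
$C\in\mathcal M$. Models are always \emph{compatible}: $e_C$ and $e_{C'}$ have
the same marginal on $C\cap C'$. In computational statements the entries are
rational and the positive entries are listed explicitly.

An \emph{event} is a pair $(C,s)$ with $s\in O^C$, and its \emph{mass} is
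$e_C(s)$. An assignment $g\in O^X$ \emph{selects} the events $(C,g|_C)$. It is
a \emph{section} if all of them have positive mass.

\begin{definition}[Packings and blockers]
A \emph{packing} gives nonnegative weights to the assignments so that, for each
event, the assignments selecting it have total weight at most its mass. A
\emph{blocker} is a set of events such that every assignment selects at least
one of them. Its mass is the sum of the masses of its members, and $\kappa(e)$
is the least mass of a blocker.
\end{definition}

By \cite{ABM}, $\NCF(e)$ is the largest total weight of a packing. Only
sections can have positive weight. Events of mass zero can be added to a
blocker at no cost, so in computing $\kappa(e)$ it suffices to meet every
section.

Suppose that events receive charges $y(C,s)\geq0$ and that every section
selects total charge at least $t>0$. Summing over a packing gives
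\begin{equation}
\label{eq:charge}
\NCF(e)\leq\frac1t\sum_{C,s}y(C,s)\,e_C(s).
\end{equation}
In particular $\NCF(e)\leq\kappa(e)\leq1$, since the events of any one context
form a blocker.

\begin{remark}[Logical Bell inequalities]
Given a blocker $B$, let $\varphi_C$ assert that the event observed in $C$ is
outside $B$. These $m$ assertions are jointly unsatisfiable, so noncontextual
models obey $\sum_C\Pr(\varphi_C)\leq m-1$ \cite{AH}. The largest violation by
$e$ of an inequality of this form is $1-\kappa(e)$.
\end{remark}

\begin{lemma}[Mixing]
\label{lem:mix}
Let $e,f$ be models on the same $m$ contexts, let $0<\delta<1$, and put
$e'=(1-\delta/m)e+(\delta/m)f$. Then $|\NCF(e')-\NCF(e)|\leq\delta$ and
$\kappa(e')\geq\kappa(e)-\delta$.
\end{lemma}

\begin{proof}
The lower bounds on $\NCF(e')$ and $\kappa(e')$ follow from
$e'\geq(1-\delta)e$. By linear programming duality, there are charges $y$ such
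that every assignment selects charge at least one and
$\sum y(C,s)e_C(s)=\NCF(e)$. Truncating, we may assume $y\leq1$. Then
$\sum y(C,s)f_C(s)\leq m$, and \eqref{eq:charge} gives
$\NCF(e')\leq\NCF(e)+\delta$.
\end{proof}

\begin{definition}[Support language]
A \emph{language} $\Gamma$ is a finite set of nonempty relations of positive
arity on $O$. A model is \emph{over $\Gamma$} if $\supp(e_C)\in\Gamma$ for every
context $C$, with the observables of $C$ listed in a specified order.
\end{definition}

Thus supports are prescribed exactly and probabilities are free. To allow
supports that are merely contained in given relations, one closes $\Gamma$
under nonempty subsets.

\section{Transport of Pairs and Triples}
\label{sec:transport}

A \emph{transport system} is a finite loopless directed multigraph with a
nonempty finite \emph{fibre} $S_v$ at each node $v$ and a surjection
$\pi_\alpha:S_u\to S_v$ on each arc $\alpha:u\to v$. Fibres at different nodes
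are regarded as disjoint. We use two such systems.
\begin{itemize}
\item For a model $e$, the nodes of $\Delta(e)$ are the contexts and the
observables. The fibre at $C$ is $\supp(e_C)$, and the fibre at $x$ is the
support of its marginal. For each $x\in C$, an arc $C\to x$ carries the
coordinate projection.
\item For a language $\Gamma$, call a subset of $O$ a \emph{sort} if it is the
projection of a relation in $\Gamma$ onto one coordinate. The system
$\Delta(\Gamma)$ has a node for each relation and, separately, a node for each
sort, with these sets as fibres. Each coordinate of a relation gives an arc to
the corresponding sort, carrying the projection.
\end{itemize}

Walks may traverse arcs in either direction. A \emph{lift} of a walk chooses a
fibre element at each position so that, on each arc traversed, the element at
the tail maps to the element at the head. A section $g$ of $e$ has a value
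$g_v\in S_v$ at every node of $\Delta(e)$, and so it lifts every walk. Because
the arcs carry surjective functions, lifts have two properties.
\begin{itemize}
\item[(L1)] A walk has a lift through any given element at any given position.
\item[(L2)] If two lifts differ at one position and agree at an adjacent
position, then the arc between them points from the former to the latter.
\end{itemize}

Let $(a_1,\dots,a_r)$ and $(a'_1,\dots,a'_r)$ each consist of distinct elements
of one fibre. A walk \emph{transports} the first tuple to the second if it has
$r$ lifts, the $i$th running from $a_i$ to $a'_i$, that are pairwise distinct
at every position. We then write $(a_1,\dots,a_r)\sim(a'_1,\dots,a'_r)$. This is
an equivalence relation, and it respects simultaneous reordering of the
entries.

\begin{definition}[Tame and wild]
\label{def:tame}
A pair is \emph{reversible} if $(a,b)\sim(b,a)$. A triple has the
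\emph{pinch} $ab|c$ if $(a,b,c)\sim(a',b',c')$ and some arc $\alpha$ leaving the
node of the latter triple satisfies
\[
\pi_\alpha(a')=\pi_\alpha(b')\neq\pi_\alpha(c').
\]
The three possible pinches of a triple are $ab|c$, $bc|a$, and $ca|b$. A system
is \emph{wild} if some triple has at least two pinches and contains a
reversible pair. Otherwise it is \emph{tame}. A model $e$ or a language
$\Gamma$ is tame or wild according as $\Delta(e)$ or $\Delta(\Gamma)$ is.
\end{definition}

Reversibility and pinches are invariant under $\sim$.

\begin{lemma}[Pinches]
\label{lem:pinch}
Let $a,b,c$ be distinct elements of a fibre.
\begin{enumerate}
\item[(a)] If $ab|c$, then $(a,c)\sim(b,c)$. If the triple has two pinches and
one of its pairs is reversible, then all its pairs are reversible.
\item[(b)] Suppose that the triple has no pinch, and take three lifts of a walk
starting at $a,b,c$. If some two of these lifts differ at every position, then
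all three are pairwise distinct at every position.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the notation of Definition~\ref{def:tame}, the arc $\alpha$ transports
$(a',c')$ and $(b',c')$ to the same pair. Hence $(a,c)\sim(b,c)$. Two pinches
can be labelled $bc|a$ and $ab|c$, and then $(a,b)\sim(a,c)\sim(b,c)$.

(b) Otherwise, consider the first position at which two lifts agree. By
hypothesis the remaining lift differs from them there. The triple at the
preceding position is equivalent to $(a,b,c)$, and by (L2) the intervening arc
witnesses a pinch.
\end{proof}

\begin{proposition}[Recognition and inheritance]
\label{prop:inherit}
Tameness of an explicitly listed model or language is decidable in polynomial
time. Every model over a tame language is tame.
\end{proposition}

\begin{proof}
For $r=2,3$, form the graph on ordered $r$-tuples of distinct elements of a
common fibre. Join a tuple to its image under an arc whenever the image has
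distinct entries. The connected components are the classes of $\sim$, and
reversible pairs and pinches can be read from them.

If $e$ is over $\Gamma$, send each context to its relation and each observable
to the support of its marginal. This maps arcs of $\Delta(e)$ to arcs of
$\Delta(\Gamma)$, identifies the corresponding fibres, and respects the
projections. It therefore preserves transports, reversible pairs, and pinches.
So if $e$ is wild, then $\Gamma$ is wild.
\end{proof}

\begin{example}[Tame languages]
\label{ex:tame}
Languages of graphs of bijections have no pinches and are tame. If $O$ is
linearly ordered and every relation is a chain in the coordinatewise order,
then transport preserves the order of a pair. No pair is reversible, and the
language is again tame.

Merging and nontrivial holonomy can also coexist. Let $O$ be the vertex set of
a rooted tree whose leaves all have the same depth, and write $\ell_i$ for the
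ancestor at depth $i$ of a leaf $\ell$. Take all relations
$\{(\ell_i,\sigma(\ell)_j):\ell\text{ a leaf}\}$, where $i,j$ are depths and
$\sigma$ is an automorphism of the rooted tree. Every fibre is a copy of a
level, and transport preserves the depth of the last common ancestor of a
pair. A pinch $ab|c$ forces this depth to be larger for $\{a,b\}$ than for the
other two pairs. Hence a triple has at most one pinch. Appendix~\ref{app:paths}
gives a tame language with both reversible pairs and doubly pinched triples.
\end{example}

\section{The Min--Max Identity and Its Exact Evaluation}
\label{sec:identity}

The aim is to order the fibres of $\Delta(e)$ so that all projections are
monotone. This can be impossible even for permutation supports. For a tame
model, however, the elements that prevent it lie on no section and can be
discarded.

\begin{lemma}[Ordering]
\label{lem:order}
Let $e$ be tame. There are linearly ordered sets $T_v\subseteq S_v$, possibly
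empty, such that
\begin{enumerate}
\item[(a)] every section $g$ has $g_v\in T_v$ for all nodes $v$;
\item[(b)] for $x\in C$, the projection restricts to a nondecreasing map
$T_C\to T_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: no section passes through a member of a reversible pair.}
Suppose that a closed walk with positions $0,\dots,n$ transports $(a,b)$ to
$(b,a)$ by lifts $(a_t)$ and $(b_t)$. A section through $a$ gives a third lift
$(c_t)$ with $c_0=a=a_0$ and $c_n=a=b_n$. Let $j$ be the first position with
$c_j=b_j$, and let $i$ be the last position before $j$ with $c_i=a_i$.

By (L2), the arc between $i$ and $i+1$ points towards $i$, and the arc between
$j-1$ and $j$ points towards $j$. Hence $j\geq i+2$. The three lifts are
pairwise distinct at positions $i+1,\dots,j-1$. The two arcs therefore witness
two different pinches of $(a_{i+1},b_{i+1},c_{i+1})$. Its pair
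$(a_{i+1},b_{i+1})$ is equivalent to $(a,b)$ and so is reversible. This
contradicts tameness.

\emph{Step 2: orienting the other pairs.}
Number the elements of $\bigcup_vS_v$, and order the subsets of this union
lexicographically by their indicator vectors. Write $[a,b]$ for the class of
$(a,b)$ under $\sim$, and let $L[a,b]$ be the set of first entries of the
members of that class. From every two distinct opposite classes $[a,b]$ and
$[b,a]$, choose one whose set $L$ is smallest, breaking ties arbitrarily. Write
$a\prec b$ if $[a,b]$ is chosen. Then
\begin{equation}
\label{eq:label}
a\prec b\quad\Longrightarrow\quad L[a,b]\leq L[b,a].
\end{equation}
Because whole classes are chosen, every arc $\alpha$ leaving the node of $a,b$
satisfies
\begin{equation}
\label{eq:mono}
a\prec b\quad\Longrightarrow\quad
\pi_\alpha(a)=\pi_\alpha(b)\ \text{ or }\ \pi_\alpha(a)\prec\pi_\alpha(b).
\end{equation}

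\emph{Step 3: no section passes through a member of a directed triangle.}
Suppose that $a\prec b\prec c\prec a$. A pinch $ab|c$ would give
$[a,c]=[b,c]$ by Lemma~\ref{lem:pinch}(a). Both $[a,c]$ and $[c,a]$ would then
be chosen, which is impossible. By cyclic symmetry the triple has no pinch.

By (L1) and Lemma~\ref{lem:pinch}(b), every transport of two of the three
elements extends to a transport of all three. Thus $L[a,b]$ and $L[a,c]$ are
the same set $L_a$. Define $L_b$ and $L_c$ likewise. Now \eqref{eq:label} gives
$L_a\leq L_b\leq L_c\leq L_a$, so these sets coincide. In particular
$a\in L_a=L[b,c]$, and some closed walk transports $(b,c)$ to a pair $(a,c')$.
A section through $a$ would give a third lift from $a$ to $a$. It would meet
the lift from $b$ at the last position, contrary to
Lemma~\ref{lem:pinch}(b). The same argument applies to $b$ and $c$.

\emph{Step 4: deletion.}
Delete all members of reversible pairs. On what remains of each fibre, $\prec$
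is a tournament. Simultaneously delete all members of directed triangles in
these tournaments. The remaining tournaments have no directed triangle, so they
are linear orders. Finally, delete each element of a context fibre that
projects to a deleted element. Let $T_v$ be what remains of $S_v$. Steps 1 and
3 give (a), and \eqref{eq:mono} gives (b).
\end{proof}

Put $N=\sum_C|C|\,|\supp(e_C)|$ and $k=\max_C|\supp(e_C)|$.

\begin{theorem}[Min--max identity]
\label{thm:main}
Every tame model $e$ satisfies
\[
\NCF(e)=\kappa(e),\qquad\CF(e)=1-\kappa(e).
\]
Some optimal packing uses at most $N$ sections.
\end{theorem}

\begin{proof}
Take the ordered sets of Lemma~\ref{lem:order}. If one is empty, there is no
section and $\NCF(e)=\kappa(e)=0$. Assume that none is empty.

Construct a network with a source $s$, a sink $t$, and a vertex $(v,I)$ for
each node $v$ and each initial segment $I$ of $T_v$, including $\varnothing$
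and $T_v$. Its arcs are as follows.
\begin{enumerate}
\item For each context $C$ and $a\in T_C$, an \emph{event arc} of length
$e_C(a)$ runs from $(C,\{b\in T_C:b\prec a\})$ to
$(C,\{b\in T_C:b\preceq a\})$. An arc of length zero runs in the opposite
direction.
\item For each projection $\pi:T_C\to T_x$ and each initial segment $I$ of
$T_x$, arcs of length zero join $(x,I)$ and $(C,\pi^{-1}(I))$ in both
directions. The preimage is an initial segment because $\pi$ is nondecreasing.
\item Arcs of length zero, in both directions, join $s$ to every
$(v,\varnothing)$ and $t$ to every $(v,T_v)$.
\end{enumerate}
Let $d$ be distance from $s$, which is finite everywhere, and put
$\lambda=d(t)$. We show that $\kappa(e)\leq\lambda\leq\NCF(e)$.

Let $B$ consist of the events whose event arcs lie on a shortest $s$--$t$ path.
Its mass is $\lambda$. Given a section $g$, mark $t$ and every vertex $(v,I)$
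with $g_v\in I$. The only arcs from an unmarked to a marked vertex are the
event arcs of the events selected by $g$. The path starts unmarked and ends
marked, so $g$ selects a member of $B$. Hence $\kappa(e)\leq\lambda$.

For the second inequality, note that $d(C,I)$ is nondecreasing in $I$ and runs
from $0$ to $\lambda$. Its increment when $a$ is added to $I$ is at most
$e_C(a)$. Since $d(x,I)=d(C,\pi^{-1}(I))$, the function $d(x,\cdot)$ is also
nondecreasing from $0$ to $\lambda$. For $\theta\in[0,\lambda)$ and each node
$v$, there is thus a unique $g^\theta_v\in T_v$ such that
\begin{equation}
\label{eq:level}
g^\theta_v\in I\iff\theta<d(v,I)
\qquad\text{for every initial segment $I$ of $T_v$.}
\end{equation}
For a projection $\pi:T_C\to T_x$ and an initial segment $I$ of $T_x$,
\[
\pi(g^\theta_C)\in I
\iff\theta<d(C,\pi^{-1}(I))
\iff\theta<d(x,I)
\iff g^\theta_x\in I.
\]
So $\pi(g^\theta_C)=g^\theta_x$, and $g^\theta$ is a section. Give each section
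$g$ the Lebesgue measure of $\{\theta:g^\theta=g\}$ as its weight. The weight
on an event $a\in T_C$ is the corresponding increment of $d(C,\cdot)$, which is
at most $e_C(a)$. Other events receive no weight. This is a packing of total
weight $\lambda$.

Since $\NCF(e)\leq\kappa(e)$ for every model, equality holds throughout. The
function $d$ takes at most $\sum_C|T_C|\leq N$ positive values, which bounds
the number of distinct $g^\theta$.
\end{proof}

\begin{corollary}[Permutation gain graphs]
\label{cor:gain}
Identity \eqref{eq:gain} is a special case of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
For a compatible gain-graph model, all maps in $\Delta(e)$ are bijections, so
the model is tame. Its sections are the transports $g_a$ of the root states
$a\in\Fix(H)\cap\supp(p)$. They select pairwise disjoint sets of events, and
each event selected by $g_a$ has mass $p(a)$. Hence $\kappa(e)=p(\Fix(H))$.
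\end{proof}

As in \cite{K1}, we count table accesses, comparisons, and arithmetic
operations at unit cost.

\begin{proposition}[Exact evaluation]
\label{prop:algorithm}
For a tame model, $O(kN+N\log N)$ operations suffice to compute $\CF(e)$, the
positive-mass events of a minimum blocker, and labels $d$ that encode an
optimal packing through \eqref{eq:level}. Over a fixed tame language the bound
is $O(m\log m)$. The bit complexity is polynomial.
\end{proposition}

\begin{proof}
Sorting builds $\Delta(e)$ in $O(N\log N)$ operations. The graph on ordered
pairs has $O(kN)$ vertices and edges, and one search finds its components. To
compare $L[a,b]$ with $L[b,a]$, mark the first and the second entries of the
members of $[a,b]$, and find the least element marked in only one role. This
takes time linear in the size of the class.

A vertex $a$ on a directed cycle of a tournament lies on a directed triangle,
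because the cycle passes at some point from an out-neighbour of $a$ to an
in-neighbour. The triangle deletion therefore removes exactly the nontrivial
strong components. Finding them costs $O(\sum_v|S_v|^2)=O(kN)$.

The network has $O(N)$ vertices and arcs, and Dijkstra's algorithm takes
$O(N\log N)$ operations. Every distance is a sum of at most $N$ input entries.
For a fixed language, $k=O(1)$ and $N=O(m)$.
\end{proof}

\section{Value-Preserving Encoding and the Dichotomy}
\label{sec:wild}

We now extract two gadgets from a wild language. One imposes an implication
between bits, and the other negates a bit. Some care is needed because the
final tables must be compatible and must be positive on whole relations of
$\Gamma$.

A walk between sorts in $\Delta(\Gamma)$ is a sequence of \emph{steps}. Each
step enters a relation through a coordinate $i$ and leaves it through a
coordinate $j$. If $i=j$, every lift has the same value before and after the
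step. Deleting such a step preserves transports and the set of endpoint pairs
of lifts. A walk with no such step is \emph{reduced}.

A nonempty reduced walk is realized by a \emph{wire}. Take one context for each
step, with fresh observables for the coordinates of its relation, and identify
the exit coordinate of each step with the entry coordinate of the next. The
first entry and the last exit are two distinct observables, called
\emph{terminals}. Lifts of the walk correspond bijectively to assignments of
the wire that satisfy all its relations.

\begin{lemma}[Implication and negation wires]
\label{lem:wires}
Let $\Gamma$ be wild. There are sorts $D,D'$, elements $o_0\neq o_1$ of $D$,
elements $o'_0\neq o'_1$ of $D'$, and nonempty reduced walks $P$ from $D$ to
$D'$ and $W$ from $D$ to $D$, with the following properties.
\begin{enumerate}
\item[(a)] $P$ has three lifts, with endpoint pairs $(o_0,o'_0)$,
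$(o_1,o'_0)$, and $(o_1,o'_1)$, that are pairwise distinct at all interior
positions.
\item[(b)] $W$ transports $(o_0,o_1)$ to $(o_1,o_0)$.
\item[(c)] Some rational distribution on the lifts of $W$ is positive on every
lift and has the same marginal $\mu$ at both ends.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a triple with pinches $bc|a$ and $ab|c$ that contains a reversible pair.
Each pinch is witnessed by a walk ending with an arc into a sort. Follow the
first of these walks backwards and then the second forwards. The resulting walk
has three lifts, through $a,b,c$, that are pairwise distinct in the interior.
At the start, the lift through $a$ has a value $o_0$ and the other two share a
different value $o_1$. At the end, the lift through $c$ has a value $o'_1$ and
the other two share a different value $o'_0$.

A step with $i=j$ does not change which lifts agree. The patterns of agreement
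at the start, in the interior, and at the end are all different, so both ends
of any such step are interior. Deleting these steps gives $P$ and proves (a).

By Lemma~\ref{lem:pinch}(a), the pair $(o_0,o_1)\sim(a,b)$ is reversible. Let
$W_0$ be a closed walk at $D$ that reverses it. We lengthen $W_0$ to obtain
(c). For a closed walk $Z$ at $D$, let $\rho(Z)\subseteq D^2$ be the set of
endpoint pairs of its lifts. By (L1), both projections of $\rho(Z)$ equal $D$.
Let $\mathcal Z$ be the set of closed walks at $D$ that transport $(o_0,o_1)$
to itself and for which $\rho$ is reflexive. It contains the empty walk, and it
is closed under reversal and concatenation.

For $Z_1,Z_2\in\mathcal Z$, reflexivity gives
$\rho(Z_1Z_2)\supseteq\rho(Z_1)\cup\rho(Z_2)$. Choose $Z\in\mathcal Z$ for
which $\Theta=\rho(Z)$ has the largest cardinality. Then $\Theta$ contains
$\rho(Z')$ for every $Z'\in\mathcal Z$. Taking $Z'=Z^{-1}$ and $Z'=ZZ$ shows
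that $\Theta$ is an equivalence relation.

The walks $W_0ZW_0^{-1}$ and $W_0^{-1}ZW_0$ also belong to $\mathcal Z$.
Consequently, for $(x,y),(x',y')\in\rho(W_0)$,
\[
(x,x')\in\Theta\iff(y,y')\in\Theta.
\]
Thus $\rho(W_0)$ induces a permutation $\sigma$ of the classes of $\Theta$.
Let $W$ be obtained by reducing $ZW_0Z$. It satisfies (b), so it is nonempty,
and
\[
\rho(W)=\bigcup_{A\in D/\Theta}A\times\sigma(A).
\]
Choose a class $A$ uniformly, then a pair in $A\times\sigma(A)$ uniformly, and
then a lift with those endpoints uniformly. Every lift has positive
probability. Each endpoint is a uniform element of a uniform class, which
proves (c).
\end{proof}

A \emph{two-outcome graph model} has outcome set $\{0,1\}$, and its contexts
are the edges of a simple graph $G=(V,E)$ without isolated vertices.

\begin{theorem}[Simulation]
\label{thm:simulation}
Fix a wild language $\Gamma$. Given a rational two-outcome graph model $q$ and
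a rational $\delta\in(0,1)$, one can construct in polynomial time
\begin{enumerate}
\item[(a)] a model $e^0$, whose supports are subsets of relations in $\Gamma$,
with $\NCF(e^0)=\NCF(q)$ and $\kappa(e^0)\geq\kappa(q)$;
\item[(b)] a model $e$ over $\Gamma$ with $|\NCF(e)-\NCF(q)|\leq\delta$ and
$\kappa(e)\geq\kappa(q)-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The contexts.}
For each $v\in V$, take observables $x_v,\bar x_v$ and a $W$-wire from $x_v$ to
$\bar x_v$. For each edge, fix an order $uv$ of its ends and take observables
$y_{uv},y'_{uv}$. Add $P$-wires from $x_u$ and $x_v$ to $y_{uv}$, and from
$x_u$ and $\bar x_v$ to $y'_{uv}$. All nonterminal observables are private to
their wires. No two wires have the same pair of terminals, so two distinct
contexts share at most one observable.

Read $o_0,o_1$ as the bits $0,1$ at $x_v,\bar x_v$, and read $o'_0,o'_1$ as
$0,1$ at $y_{uv},y'_{uv}$. Fix the three lifts in Lemma~\ref{lem:wires}(a) and
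two lifts witnessing Lemma~\ref{lem:wires}(b), and call them
\emph{designated}. Their endpoint bits are $00,10,11$ on $P$ and $01,10$ on
$W$.

\emph{The model $e^0$.}
For $z\in\{0,1\}^V$, define an assignment $\Phi(z)$ by setting
\[
x_v=z_v,\qquad\bar x_v=1-z_v,\qquad
y_{uv}=z_uz_v,\qquad y'_{uv}=z_u(1-z_v),
\]
and filling each wire with the designated lift that has these endpoint bits.
Associate an edge $\iota(C)\in E$ with each context $C$. On a $P$-wire, use the
edge for which the wire was added. On the $W$-wire at $v$, use one fixed edge
incident with $v$. Then $\Phi(z)|_C=\phi_C(z|_{\iota(C)})$ for a function
$\phi_C$. Let $e^0_C$ be the image of $q_{\iota(C)}$ under $\phi_C$.

Contexts with the same associated edge agree on their overlap by construction.
Contexts with different associated edges can share only some $x_v$ or
$\bar x_v$, whose law is determined by the marginal of $q$ at $v$. Hence $e^0$
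is compatible.

The image under $\Phi$ of a packing for $q$ is a packing for $e^0$, so
$\NCF(e^0)\geq\NCF(q)$. If $B$ is a blocker for $e^0$, then
$\{(\iota(C),r):(C,\phi_C(r))\in B\}$ is a blocker for $q$ of no greater mass.
Thus $\kappa(e^0)\geq\kappa(q)$.

Now let $g$ be a section of $e^0$. In each context it selects a tuple from a
designated lift. Designated lifts differ at the observables joining
consecutive contexts, so $g$ follows a single designated lift along each wire.
Hence $z_v:=g(x_v)$ is a bit, and
\[
g(\bar x_v)=1-z_v,\qquad
g(y_{uv})\leq z_uz_v,\qquad
g(y'_{uv})\leq z_u(1-z_v).
\]
Match the four outcomes $r$ of the edge $uv$ with its four wires as follows.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
outcome $r$ & $10$ & $01$ & $11$ & $00$\\
\midrule
wire & $x_u\to y_{uv}$ & $x_v\to y_{uv}$ & $x_u\to y'_{uv}$
& $\bar x_v\to y'_{uv}$\\
\bottomrule
\end{tabular}
\end{center}
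If $(z_u,z_v)=r$, then $g$ follows the lift $10$ on the matched wire. It
therefore selects the event of that lift in the first context of the wire. This
event has mass exactly $q_{uv}(r)$. Indeed, the three designated lifts differ
in that context, and $\Phi$ uses the lift $10$ there precisely when the edge
has outcome $r$. So the map $g\mapsto z$ sends packings for $e^0$ to packings
for $q$. This completes (a).

\emph{Exact supports.}
Define a second family of tables $f$ on the same contexts. On each $W$-wire,
use the distribution of Lemma~\ref{lem:wires}(c). By (L1), $\mu$ is positive on
all of $D$. On each $P$-wire, draw the initial value from $\mu$, and at each
step choose uniformly a tuple with the current value in its entry coordinate.
Every lift of every wire has positive probability. By (L1), the support of each
$f_C$ is the whole relation of $C$.

All wires at $x_v$ or $\bar x_v$ give it the marginal $\mu$. The two wires at
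$y_{uv}$, and the two at $y'_{uv}$, are copies of the same random lift of $P$.
Thus $f$ is compatible. With $m$ the number of contexts,
$e=(1-\delta/m)e^0+(\delta/m)f$ is a model over $\Gamma$, and
Lemma~\ref{lem:mix} gives (b).
\end{proof}

It remains to supply suitable two-outcome graph models.

\begin{lemma}[Failure of the identity]
\label{lem:gap}
For each rational $0<\eta<1/4$, there is a rational two-outcome graph model $q$
with $\NCF(q)\leq8\eta$ and $\kappa(q)\geq1-2\eta$.
\end{lemma}

\begin{proof}
There are $18$-regular graphs of arbitrarily large girth whose adjacency
eigenvalues are all at least $-2\sqrt{17}>-9$, namely the non-bipartite
Ramanujan graphs of \cite{LPS} for the prime $17$. Take one of girth greater
than $1/\eta$. On each edge, give mass $\eta$ to each of $00,11$ and mass
$1/2-\eta$ to each of $01,10$. All marginals are uniform.

Suppose that an assignment has $h$ monochromatic edges. The eigenvalue bound,
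applied to its $\pm1$ vector, gives $2(2h-|E|)\geq-9|V|=-|E|$. So
$h\geq|E|/4$. Charging one to each monochromatic event in \eqref{eq:charge}
gives $\NCF(q)\leq8\eta$.

A set $B$ of mass less than $1-2\eta$ has fewer than $1/\eta$ events, so their
edges form a forest. At most one of these events is bichromatic. A proper
$2$-colouring of the forest and its complement both avoid the monochromatic
events of $B$, and one of the two avoids all of $B$. Hence $B$ is not a
blocker.
\end{proof}

The next lemma uses the standard encoding of colourings by independent sets.
Independent sets with marginals $1/3$ also underlie the hardness proof in
\cite[Section~5]{K2}.

\begin{lemma}[Gap hardness]
\label{lem:hard}
For rational two-outcome graph models, it is NP-hard to distinguish
$\CF(q)=0$ from $\CF(q)\geq1/19$.
\end{lemma}

\begin{proof}
Consider graphs with nonnegative edge weights of total one. By
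\cite[Theorem~1.1]{AOTW}, for each fixed $0<\gamma<1/17$ it is NP-hard to
distinguish $3$-colourable graphs from those in which every $3$-colouring has
monochromatic weight at least $\gamma$. Take $\gamma=1/18$. Parallel edges can
be merged, and an input with a loop is not $3$-colourable, so we may assume
that the input $G=(V,E)$ is simple.

Use the observables $(v,i)\in V\times\{1,2,3\}$. The contexts are
$\{(v,i),(v,j)\}$ for $i\neq j$, and $\{(u,i),(v,i)\}$ for $uv\in E$. Give each
context the uniform distribution on $\{00,01,10\}$. This defines a compatible
model $q$. Its sections are the proper partial $3$-colourings of $G$, where
$(v,i)$ has value $1$ if $v$ has colour $i$.

If $G$ has a proper $3$-colouring, permuting its colours uniformly at random
reproduces every table. Hence $\CF(q)=0$.

For the other case, let $\omega$ be a distribution on $V$. Charge $\omega(v)$
to the event $00$ in each of the three contexts $\{(v,i),(v,j)\}$. The sum of
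charge times mass is one. A section selects one of these events at a coloured
vertex and all three at an uncoloured vertex. By \eqref{eq:charge},
\begin{equation}
\label{eq:uncoloured}
\NCF(q)\leq\frac{1}{1+2\min_U\omega(U)},
\end{equation}
where $U$ ranges over the uncoloured sets of sections. Take $\omega(v)$ to be
half the weighted degree of $v$. If a partial colouring is completed
arbitrarily, every monochromatic edge meets $U$. So $2\omega(U)\geq\gamma$, and
$\NCF(q)\leq18/19$.
\end{proof}

\begin{theorem}[Dichotomy for the contextual fraction]
\label{thm:dichotomy}
Fix a finite language $\Gamma$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is tame, every model $e$ over $\Gamma$ satisfies
$\NCF(e)=\kappa(e)$, and $\CF(e)$ is computable in $O(m\log m)$ operations.
\item[(b)] If $\Gamma$ is wild, then for each $\eps>0$ some model $e$ over
$\Gamma$ has $\NCF(e)\leq\eps$ and $\kappa(e)\geq1-\eps$.
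\item[(c)] If $\Gamma$ is wild and $0<\eps<1/20$ is fixed, then distinguishing
$\CF(e)\leq\eps$ from $\CF(e)\geq1/20$, for models over $\Gamma$, is NP-hard
under polynomial-time many-one reductions. If $\Gamma$ is also closed under
nonempty subsets, this holds with $\eps=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) combines Proposition~\ref{prop:inherit}, Theorem~\ref{thm:main}, and
Proposition~\ref{prop:algorithm}. For (b), apply
Theorem~\ref{thm:simulation}(b) to the model of Lemma~\ref{lem:gap}, with
$8\eta+\delta\leq\eps$. For (c), apply it to the models of
Lemma~\ref{lem:hard}, with $\delta\leq\min\{\eps,1/380\}$. If $\Gamma$ is
closed under nonempty subsets, the model $e^0$ of
Theorem~\ref{thm:simulation}(a) is already over $\Gamma$.
\end{proof}

In particular, if $\mathrm P\neq\mathrm{NP}$, the following properties of a
finite language are equivalent: tameness, validity of $\NCF=\kappa$ for all its
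models, polynomial-time exact evaluation, and polynomial-time evaluation within
additive error $1/50$. For the last property, use (c) with $\eps=1/200$.

\begin{corollary}[Two outcomes]
\label{cor:boolean}
A language on $\{0,1\}$ is tame if and only if all its relations have at most
two tuples, or all its relations are chains in the coordinatewise order.
\end{corollary}

\begin{proof}
In the first case there are no triples, and the second is covered by
Example~\ref{ex:tame}. Suppose that neither holds. Two incomparable tuples give
$(0,1)\sim(1,0)$ at the sort $\{0,1\}$. Every pair can be transported to this
sort, so every pair is reversible. Now take three tuples of one relation. A
coordinate on which they are not all equal gives a pinch. A coordinate
separating the two merged tuples gives a second pinch.
\end{proof}

For example, the single relation $\{00,01,10\}$ is wild, although the all-zero
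assignment is a section of every model over it. The boundary for evaluation
thus differs from the boundary for the threshold $\CF<1$.

\begin{remark}[A larger gap from a recent preprint]
The preprint \cite{OpenAI} states that, for each fixed $0<\xi<1/3$, it is
NP-hard to distinguish $3$-colourable graphs from graphs whose independent sets
all have fewer than $\xi|V|$ vertices. In the latter case,
\eqref{eq:uncoloured} with uniform $\omega$ gives $\NCF(q)\leq1/(3-6\xi)$.
Granting that result, $1/20$ in Theorem~\ref{thm:dichotomy}(c) may be raised to
any constant below $2/3$. Nothing else here depends on it.
\end{remark}

\section{Discussion, Limitations, and Open Problems}
\label{sec:discussion}

Theorem~\ref{thm:dichotomy} classifies languages. For an individual model,
tameness is sufficient for the identity but is not necessary. A single context
with support $\{0,1\}^2$ is wild and has $\NCF=\kappa=1$. Restrictions on the
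arrangement of contexts, such as bounded treewidth \cite{K2}, are a separate
source of tractability.

The near-linear bound is for a fixed language. On pure permutation inputs with
a growing outcome set, the algorithm of \cite{K1} is faster than
Proposition~\ref{prop:algorithm}, since it does not examine pairs. We do not
extend the query and dynamic results of that paper.

The hardness proof chooses its probability tables, and the mixing weight
depends on the size of the instance. It does not show hardness for each fixed
choice of tables with wild supports.

\begin{openproblem}[Fixed tables]
For which finite sets of probability tables is the contextual fraction of the
models assembled from them computable in polynomial time?
\end{openproblem}

\begin{openproblem}[The optimal gap]
Is it NP-hard to distinguish $\CF\leq\eps$ from $\CF\geq1-\eps$ for every wild
language and every fixed $0<\eps<1/2$? By Theorem~\ref{thm:simulation}, it
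suffices to treat two-outcome graph models.
\end{openproblem}

\section{Conclusion}

The fixed-set formula for permutation gain graphs extends to the identity
$\NCF(e)=\kappa(e)$. Over a finite support language, this identity holds for
all models exactly when no doubly pinched triple contains a reversible pair.
In that case one shortest-path computation gives the value, an optimal packing,
and a logical Bell inequality certifying optimality. In every other case the
value is NP-hard to approximate within an additive constant that does not
depend on the language.

\appendix
\section{A Concrete Shortest-Path Family}
\label{app:paths}

Let $O=\{0,*,+,-,1\}$, let $Q$ be the graph of the permutation of $O$ that
exchanges $+$ and $-$, and put
\[
R=\{(0,0,0),\ (0,1,*),\ (0,1,+),\ (0,1,-),\ (1,1,1)\}.
\]
Let $\Gamma_0$ consist of the nonempty subsets of $Q$ and of $R$. Give
$0,*,+,-,1$ the heights $0,1,2,2,3$, and give a tuple the height of its last
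coordinate. Inspection shows that a projection which keeps two tuples distinct
preserves the sign of their height difference. So the members of a reversible
pair have equal height. No fibre has three elements of equal height, and
Lemma~\ref{lem:pinch}(a) shows that $\Gamma_0$ is tame.

Take an acyclic digraph without parallel arcs, with a unique source $s$ and a
unique sink $t\neq s$. Suppose that vertex potentials $\psi$ and arc lengths
$\ell$ satisfy
\[
\psi(s)=0,\qquad\psi(t)=1,\qquad
0\leq\ell_{uv}\leq\psi(v)-\psi(u).
\]
Use an observable $x_v$ for each vertex. For each arc $uv$, add a context
$(x_u,x_v,z_{uv})$ and give the tuples of $R$, in the order listed, the masses
\[
1-\psi(v),\quad\ell_{uv},\quad r_{uv},\quad r_{uv},\quad\psi(u),
\qquad\text{where }r_{uv}=\tfrac12\bigl(\psi(v)-\psi(u)-\ell_{uv}\bigr).
\]
Attach to $z_{uv}$ a triangle of $Q$-contexts with two fresh observables, all
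three observables having the law of $z_{uv}$. The result is a model $e$ over
$\Gamma_0$. The triangle has holonomy $(+\ -)$, so no section has
$z_{uv}\in\{+,-\}$.

\begin{proposition}
Allow each arc to be traversed forwards at its length and backwards at no cost,
and let $d$ be the resulting distance from $s$. Then $\NCF(e)=d(t)$.
\end{proposition}

\begin{proof}
A section has $x_s=0$, $x_t=1$, and $x_u\leq x_v$ on every arc. It therefore
selects $(0,1,*)$ on some forward arc of a fixed shortest route. Thus
$\kappa(e)\leq d(t)$.

Conversely, $d(u)\leq d(v)\leq d(u)+\ell_{uv}$ on every arc. Every vertex lies
on a directed $s$--$t$ path, so $d(v)\leq\psi(v)$ and
$0\leq d(t)-d(v)\leq1-\psi(v)$. For $\theta\in[0,d(t))$, put $x_v=1$ if
$\theta<d(v)$ and $x_v=0$ otherwise. Extend this assignment by the unique
permitted values in $\{0,*,1\}$. Under Lebesgue measure, the tuples $(0,0,0)$,
$(0,1,*)$, and $(1,1,1)$ on $uv$ receive the weights $d(t)-d(v)$, $d(v)-d(u)$,
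and $d(u)$. These are within their masses, and the attached triangle has the
same weights and masses. Hence $\NCF(e)\geq d(t)$.
\end{proof}

Now consider any digraph with nonnegative lengths and vertices $s_0\neq t_0$
such that $t_0$ is reachable from $s_0$. Discard loops and isolated vertices,
and let $M$ exceed the total length. Replace each arc $u\to v$ by
$u\to w\leftarrow v$, where $w$ is new and the arc $u\to w$ keeps the original
length. Add a source $s$ with arcs to all original vertices, and a sink $t$
with arcs from $t_0$ and from all the vertices $w$. Give $s\to s_0$ and
$t_0\to t$ length zero, and give all remaining arcs length $M$. Divide the
lengths by $3M$, and put $\psi=1/3$ on the original vertices and $\psi=2/3$ on
the vertices $w$.

A shortest route traverses forwards no arc that was given length $M$. So
$3M\cdot\NCF(e)$ is the distance from $s_0$ to $t_0$ in the original digraph.
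The construction takes linearly many operations. Evaluation over $\Gamma_0$ is
therefore at least as costly as computing a nonnegatively weighted directed
distance, up to linear overhead.

\end{document}
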